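# K-means Clustering and PCA via Rotated Cluster Indicators

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding and He showed that the first $K-1$ principal components solve the continuous relaxation of K-means clustering, and deduced bounds on the K-means objective. Their proof rotates the cluster indicators and then cites Ky Fan's theorem. We choose the rotation so that the $k$-th indicator is orthogonal to the first $k-1$ principal components. The theorem then follows term by term from the maximum-variance property of a single component. The proof is self-contained, finds all solutions of the relaxation, and needs no special treatment of repeated eigenvalues. The lower bound was originally stated as strict, but it can be attained. We determine exactly when, and show that it is strict for almost all data sets with more than $K$ points.

## 1. Introduction

K-means clustering (MacQueen, 1967) summarizes a data set by a few centroids. Principal component analysis, or PCA (Hotelling, 1933), summarizes it by a few directions of large variance. Building on Zha et al. (2002), Ding and He (2004, Theorem 3.1) proved that the first problem becomes the second when the cluster indicators are allowed to take continuous values.

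For two clusters there is one indicator, and the result is the maximum-variance property of the first component. For more clusters, the indicators must be optimized jointly. This is where Ding and He use the theorem of Fan (1949).

In this paper we remove the joint optimization. The indicators are defined only up to a rotation, and a suitable rotation makes each of them as easy to handle as the single indicator of the 2-way case. The rotation comes from a classical dimension count, whose sources are given in §3. The proof has three steps, Eqs. (1), (3) and (6), and assumes nothing beyond elementary linear algebra and the diagonalization of a symmetric matrix.

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ and $2\le K\le n$. A partition into nonempty clusters $C_1,\dots,C_K$, with sizes $n_k$ and centroids $\mathbf m_k$, has cost

$$J_K=\sum_{k=1}^K\sum_{i\in C_k}\|\mathbf x_i-\mathbf m_k\|^2 .$$

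We write $J_K^*$ for the least cost of such a partition.

For PCA, let $Y$ be the $d\times n$ matrix with columns $\mathbf y_i=\mathbf x_i-\bar{\mathbf x}$, and let $n\overline{\mathbf y^2}=\sum_i\|\mathbf y_i\|^2$ be the total variance. With $\mathbf e=(1,\dots,1)^T$ we have $Y\mathbf e=0$. Hence $\mathbf e^\perp$ has an orthonormal basis of *principal components* $\mathbf v_1,\dots,\mathbf v_{n-1}$, where

$$Y^TY\mathbf v_k=\lambda_k\mathbf v_k,\qquad \lambda_1\ge\dots\ge\lambda_{n-1}\ge0 .$$

The nonzero $\lambda_k$ are the nonzero eigenvalues of the covariance matrix $YY^T$. The components are not unique. Any orthonormal eigenvectors in $\mathbf e^\perp$ for $\lambda_1,\dots,\lambda_{K-1}$ count as a *choice of the first $K-1$ principal components*.

Let $\mathbf q$ be a unit vector orthogonal to $\mathbf e,\mathbf v_1,\dots,\mathbf v_{k-1}$. Expanding it in $\mathbf v_k,\dots,\mathbf v_{n-1}$ gives the maximum-variance property

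$$\|Y\mathbf q\|^2=\sum_{j\ge k}\lambda_j(\mathbf v_j^T\mathbf q)^2\le\lambda_k . \tag{1}$$

Equality holds exactly when $\mathbf q$ involves only those $\mathbf v_j$ with $\lambda_j=\lambda_k$, that is, when $Y^TY\mathbf q=\lambda_k\mathbf q$.

## 2. 2-way clustering

We first express the cost through indicators. This step is the same for every $K$.

The *indicator space* of a partition is the space $L$ of vectors in $\mathbb R^n$ that are constant on each cluster and sum to zero. Its dimension is $K-1$. Take a row $\mathbf r$ of $Y$ and replace each entry by the mean over its cluster. The result lies in $L$. The remainder sums to zero on each cluster, so it is orthogonal to $L$. Thus cluster averaging projects $\mathbf r$ orthogonally onto $L$. The entries of the remainders are the coordinates of the vectors $\mathbf x_i-\mathbf m_k$, so $J_K$ equals

$$J(L):=\sum_{\text{rows }\mathbf r\text{ of }Y}\operatorname{dist}(\mathbf r,L)^2 . \tag{2}$$

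For any subspace $L$ with an orthonormal basis $\mathbf q_1,\dots,\mathbf q_{K-1}$, Pythagoras gives $\operatorname{dist}(\mathbf r,L)^2=\|\mathbf r\|^2-\sum_k(\mathbf r\cdot\mathbf q_k)^2$. Summing over the rows proves

**Proposition 2.1.** The cost of a partition is $J(L)$, where $L$ is its indicator space. For every $(K-1)$-dimensional subspace $L$ and *every* orthonormal basis of it,

$$J(L)=n\overline{\mathbf y^2}-\sum_{k=1}^{K-1}\|Y\mathbf q_k\|^2 . \tag{3}$$

For $K=2$, the indicator space is spanned by the unit vector $\mathbf q$ equal to $\sqrt{n_2/(nn_1)}$ on $C_1$ and $-\sqrt{n_1/(nn_2)}$ on $C_2$. The relaxation lets $\mathbf q$ be any unit vector in $\mathbf e^\perp$. By Eq. (1) with $k=1$, the relaxed minimum is $n\overline{\mathbf y^2}-\lambda_1$, attained exactly when $\mathbf q$ is a first principal component.

## 3. K-way clustering

### The relaxation

Ding and He start from the $K$ normalized 0–1 indicators of the clusters. They apply an orthogonal transformation that makes the last vector $\mathbf e/\sqrt n$, and keep the others as the columns of a matrix $Q$. These *transformed indicators* are therefore precisely the orthonormal bases of the indicator space.

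Their relaxation drops the requirement that the columns be constant on clusters:

$$\min_Q\ \ n\overline{\mathbf y^2}-\operatorname{Tr}(Q^TY^TYQ)\qquad\text{subject to}\quad Q^TQ=I_{K-1},\quad Q^T\mathbf e=0 . \tag{4}$$

By Eq. (3), the objective is $J(L)$, where $L$ is the column space of $Q$. We are therefore free to change the orthonormal basis of $L$.

**Theorem 3.1** (Ding and He, with the equality case corrected).

(i) The solutions of Eq. (4) are exactly the matrices $Q=VR$, where the columns of $V$ are a choice of the first $K-1$ principal components and $R$ is orthogonal.

(ii) If the data points are not all equal, then

$$n\overline{\mathbf y^2}-\sum_{k=1}^{K-1}\lambda_k\ \le\ J_K^*\ <\ n\overline{\mathbf y^2}. \tag{5}$$

Equality holds on the left if and only if, for some partition into $K$ clusters, some choice of the first $K-1$ principal components is constant on each cluster.

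**Proof.** (i) Let $L\subseteq\mathbf e^\perp$ have dimension $K-1$. For $k=K-1,\dots,1$ in turn, pick a unit vector $\mathbf q_k\in L$ with

$$\mathbf q_k\ \perp\ \mathbf v_1,\dots,\mathbf v_{k-1},\ \mathbf q_{k+1},\dots,\mathbf q_{K-1}. \tag{6}$$

This is possible because there are $K-2$ homogeneous linear equations in $K-1$ unknowns. The $\mathbf q_k$ form an orthonormal basis of $L$, and $\|Y\mathbf q_k\|^2\le\lambda_k$ for each $k$ by Eq. (1). So Eq. (3) gives

$$J(L)\ \ge\ n\overline{\mathbf y^2}-\sum_{k=1}^{K-1}\lambda_k . \tag{7}$$

Equality forces $Y^TY\mathbf q_k=\lambda_k\mathbf q_k$ for every $k$, so the $\mathbf q_k$ are themselves a choice of the first $K-1$ principal components. Conversely, the span of any such choice gives equality, by Eq. (3).

(ii) Apply Eq. (7) and its equality case to the indicator spaces of the finitely many partitions. This gives the lower bound and the stated criterion. For the upper bound, take a partition in which a point with $\mathbf y_i\ne0$ is a cluster by itself. Cluster averaging leaves this column of $Y$ unchanged, so some row has a nonzero projection onto $L$. Hence $J(L)<n\overline{\mathbf y^2}$. □

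**Remarks.** (1) Ding and He print both inequalities in Eq. (5) as strict. The examples in §4 show that the left one cannot be strict in general. Theorem 3.1 gives their statement in every case in which it is true.

(2) The rotation can be computed. For any feasible $Q$, take a QR factorization $Q^T(\mathbf v_1,\dots,\mathbf v_{K-1})=TU$, with $T$ orthogonal and $U$ upper triangular. The columns of $QT$ satisfy Eq. (6).

(3) By Eqs. (1) and (3), the two sides of Eq. (7) differ by exactly

$$\sum_{k<K}\ \sum_{j>k}(\lambda_k-\lambda_j)(\mathbf v_j^T\mathbf q_k)^2 .$$

For $K<n$ this is at least $(\lambda_{K-1}-\lambda_K)\sum_{k<K}\sum_{j\ge K}(\mathbf v_j^T\mathbf q_k)^2$. This recovers the estimate behind Meilă's (2006) result on the near-uniqueness of good clusterings.

### Relation to earlier proofs

Spectral relaxation of K-means, with uncentered data and $K$ eigenvectors, appears in Zha et al. (2002). The view of the cost as a projection error, used in Proposition 2.1, is also known (Drineas et al., 2004; Cohen et al., 2015, §2.3).

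The dimension count in Eq. (6) is classical. Orthonormal systems adapted to a chain of subspaces occur in Wielandt (1955). The closest argument is the proof that singular vectors span a best-fit subspace (Blum et al., 2020, Chapter 3). That proof is an induction over optimal subspaces of increasing dimension, and each step picks one basis vector orthogonal to the earlier singular vectors. Eq. (6) is that induction unrolled. Our contribution is to use it to fix the rotation that Ding and He leave free, so that one basis gives the bound, all the minimizers and the strictness criterion.

The shortest complete earlier route that we know combines Proposition 2.1 with the standard proof of Fan's theorem by weights. For versions of that proof see Fan (1949), Overton and Womersley (1992), and Yuan et al. (2026, Proposition 2.1). It expands the trace as $\sum_j\lambda_jw_j$, with $w_j=\|Q^T\mathbf v_j\|^2$. This expansion plays the role of our Eq. (1). From there on, the proof above is simpler in three ways.

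(a) The weights argument must show that $0\le w_j\le1$, show that $\sum_jw_j=K-1$, and solve the resulting linear program by comparing each eigenvalue with a cutoff. The single choice in Eq. (6) replaces these three steps.

(b) To find all minimizers, the weights argument must then convert the optimal weights back into a subspace. This treats eigenvalues above, at and below the cutoff separately. Here the vectors already constructed are the principal components, with or without ties.

(c) The weights argument bounds a sum by trading its terms against one another. Here each indicator satisfies its own bound $\|Y\mathbf q_k\|^2\le\lambda_k$, so the K-way case is the 2-way argument applied $K-1$ times.

### Strictness of the lower bound

The proof of Theorem 3.1 is complete. As a supplement, we show that the exceptions to the strict form are rare. For $K=n$ the lower bound and $J_K^*$ are both zero, so we exclude that case.

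**Proposition 3.2.** If $2\le K<n$, both inequalities in Eq. (5) are strict for Lebesgue-almost every data matrix $X\in\mathbb R^{d\times n}$.

**Proof.** We may assume $Y\ne0$. Suppose the lower bound is attained. Some cluster contains two indices $i\ne j$, so by Theorem 3.1 some first principal component $\mathbf v$ has $\mathbf v(i)=\mathbf v(j)$. Thus $\mathbf v\perp\mathbf z$, where $\mathbf z$ is the difference of the $i$-th and $j$-th coordinate vectors.

Put $A=Y^TY$ and $\rho=\min(d,n-1)$. The range of $A$ has dimension at most $\rho$ and contains $\mathbf v$. The vectors $A\mathbf z,\dots,A^\rho\mathbf z$ lie in this range and are orthogonal to $\mathbf v$. They are therefore dependent, and their Gram determinant vanishes.

This determinant is a polynomial in $X$, and it is not identically zero. To see this, take an orthonormal basis $\mathbf b_1,\dots,\mathbf b_{n-1}$ of $\mathbf e^\perp$ whose sum is a multiple of $\mathbf z$, so that every $\mathbf b_\ell^T\mathbf z\neq0$. Let $X$ have rows $\sqrt\ell\,\mathbf b_\ell^T$ for $\ell\le\rho$, and zero rows otherwise. Then

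$$A^s\mathbf z=\sum_{\ell\le\rho}\ell^s(\mathbf b_\ell^T\mathbf z)\,\mathbf b_\ell,\qquad s=1,\dots,\rho,$$

and these vectors are independent by the Vandermonde determinant. A nonzero polynomial vanishes only on a null set, and there are finitely many pairs $i,j$. □

### Kernel K-means

Feature vectors $\phi(\mathbf x_1),\dots,\phi(\mathbf x_n)$ span a finite-dimensional space, so Theorem 3.1 applies to them unchanged. The matrix $Y^TY$ becomes the centered kernel matrix, and the $\mathbf v_k$ become the kernel principal components.

## 4. Examples

### Attaining the bounds

Take the four points $(2,1),(2,-1),(-2,1),(-2,-1)$. Then $n\overline{\mathbf y^2}=20$, $(\lambda_1,\lambda_2,\lambda_3)=(16,4,0)$ and $\mathbf v_1=\frac12(1,1,-1,-1)^T$.

The partition $\{1,2\},\{3,4\}$ costs $4=20-\lambda_1$, so the lower bound is attained. The partition $\{1,4\},\{2,3\}$ costs $20$, so the strict upper bound holds for the optimum but not for every partition.

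For any $K$, data with exactly $K$ distinct points also attain the lower bound. In that case $J_K^*=0$ and $Y$ has rank at most $K-1$.

### The effect of the rotation

Split the same four points as $\{1,4\},\{2\},\{3\}$. Eq. (6) gives

$$\mathbf q_2=\tfrac12(1,-1,-1,1)^T,\qquad \mathbf q_1=\tfrac1{\sqrt2}(0,1,-1,0)^T .$$

Here $\|Y\mathbf q_1\|^2=10\le\lambda_1$ and $\|Y\mathbf q_2\|^2=0\le\lambda_2$. In the basis $(\mathbf q_1\pm\mathbf q_2)/\sqrt2$ of the same space, both terms equal $5>\lambda_2$. The term-by-term comparison therefore depends on the choice of rotation.

## Discussion

Every positive semidefinite operator on $\mathbf e^\perp$ is $Y^TY$ for some centered data. Theorem 3.1(i) thus contains Fan's maximum principle, and any self-contained proof must establish that principle in some form. Here that work is done by Eq. (6).

The earlier proofs are already short, and for the non-strict lower bound alone the saving in length is small. The saving is clearer for the full theorem, where the same rotation also identifies every continuous solution and decides when the bound is strict.

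## References

Blum, A., Hopcroft, J., & Kannan, R. (2020). *Foundations of data science*. Cambridge University Press.

Cohen, M. B., Elder, S., Musco, C., Musco, C., & Persu, M. (2015). Dimensionality reduction for k-means clustering and low rank approximation. *Proc. 47th ACM Symposium on Theory of Computing*. arXiv:1410.6801.

Ding, C., & He, X. (2004). K-means clustering via principal component analysis. *Proc. 21st International Conference on Machine Learning*.

Drineas, P., Frieze, A., Kannan, R., Vempala, S., & Vinay, V. (2004). Clustering large graphs via the singular value decomposition. *Machine Learning*, *56*, 9–33.

Fan, K. (1949). On a theorem of Weyl concerning eigenvalues of linear transformations. I. *Proc. Natl. Acad. Sci. USA*, *35*, 652–655.

Hotelling, H. (1933). Analysis of a complex of statistical variables into principal components. *Journal of Educational Psychology*, *24*, 417–441.

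MacQueen, J. (1967). Some methods for classification and analysis of multivariate observations. *Proc. 5th Berkeley Symposium*, 281–297.

Meilă, M. (2006). The uniqueness of a good optimum for K-means. *Proc. 23rd International Conference on Machine Learning*, 625–632.

Overton, M. L., & Womersley, R. S. (1992). On the sum of the largest eigenvalues of a symmetric matrix. *SIAM J. Matrix Anal. Appl.*, *13*, 41–45.

Wielandt, H. (1955). An extremum property of sums of eigenvalues. *Proc. Amer. Math. Soc.*, *6*, 106–110.

Yuan, Y., Minervini, M., Wilde, M. M., & Liu, N. (2026). Quantum principal component analysis without eigenvector recovery. arXiv:2605.27942.

Zha, H., He, X., Ding, C., Gu, M., & Simon, H. (2002). Spectral relaxation for K-means clustering. *Advances in Neural Information Processing Systems 14*, 1057–1064.
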